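# A short proof of soundness for self bounding learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund showed how a deterministic statistical query learning algorithm can be made to output, along with its hypothesis, an upper bound on that hypothesis's generalization error. The bound is calculated by an iteration on the training set. The known proof of its reliability sets up a second iteration on the true distribution, shows that it reaches a fixed point, and compares the two. In this paper we prove the same theorem, with the same constants, without the second iteration and without any convergence argument. The proof takes the union of a family of subtrees and applies Hoeffding's bound to it. It uses no lemmas.

## 1 INTRODUCTION

A standard generalization bound charges a learning algorithm for every hypothesis in its class, including those that it has almost no chance of producing. Freund's algorithm **SB-ESQ** [1] avoids this charge. It reruns the learner with perturbed answers to its statistical queries and counts only the hypotheses that come out. For example, if a decision tree learner builds the same tree under every perturbation, then the bound charges it for one tree.

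The difficulty in justifying this bound is a circularity. The size of the perturbations depends on how many queries the learner might make, and this number depends on the size of the perturbations. **SB-ESQ** alternates between the two quantities until they settle. As both are calculated from the sample, a union bound cannot be applied to them directly. Freund therefore constructs a parallel sequence of tolerances and trees from the true distribution, and applies the union bound at its limit.

In this work we obtain a suitable tree in one step. We call a tree of possible runs *accurate* if all of its answers are within the tolerance that its own number of queries dictates. A larger tree is allowed a larger tolerance, so the union of all accurate trees is accurate. On a typical sample the learner cannot leave this union, because its first step outside would produce a still larger accurate tree.

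In Section 2 we describe the algorithm and use this observation to prove Freund's main theorem [1, Theorem 5]. We then compare the two proofs.

### 1.1 RELATION TO OTHER WORK

The algorithm and the theorem are due to Freund [1], who works in the statistical query model of Kearns [4]. His is the only earlier proof of the theorem that we know of. We keep his plan of placing a fixed tree between the actual run and the calculated trees, together with the triangle inequality and the induction that give the second inclusion. What we change is how the fixed tree is defined and how its properties are obtained.

Taking the union of all sets that satisfy a monotone condition is the device behind the Knaster–Tarski theorem [6]. We borrow the device but do not need the theorem. The induction has the same form as the one used by Goeman and Solari [2] for sequential rejection in multiple testing. There the fixed set, which consists of the true null hypotheses, is given in advance.

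Langford and Blum [5] combine query trees with their microchoice bounds to obtain a more efficient self bounding method. Their bound is a different quantity from the one that **SB-ESQ** outputs. Here we leave Freund's algorithm unchanged.

## 2 SOUNDNESS FOR SQ ALGORITHMS

Let $S=\{(x_1,y_1),\ldots,(x_m,y_m)\}$ consist of $m$ independent examples from a distribution $\mathcal D$ over $X\times\{0,1\}$. Let $H$ be a finite class of hypotheses $h:X\to\{0,1\}$. We write $\mathrm{err}(h)$ for the probability under $\mathcal D$ that $h(x)\ne y$, and $\widehat{\mathrm{err}}(h)$ for the frequency of this event in $S$. Let $\mathcal Q$ be a finite class of *queries* $\chi:X\times\{0,1\}\to\{0,1\}$. The true and empirical values of a query are

$$P_\chi=\mathbf E_{(x,y)\sim\mathcal D}[\chi(x,y)],\qquad \hat P_\chi=\frac1m\sum_{j=1}^m\chi(x_j,y_j).$$

The learner $\mathbf A$ is a deterministic algorithm that makes one or more queries from $\mathcal Q$ and then halts with a hypothesis from $H$. It sees only the answers to its queries, and each query may depend on the earlier answers. In the *run on $S$*, every query $\chi$ receives the answer $\hat P_\chi$. We denote the output of this run by $h^*$.

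The possible behaviors of $\mathbf A$ form a tree, which we call the *full tree*. Its nodes are the sequences of answers from $\{0,1/m,\ldots,1\}$ that $\mathbf A$ can receive, and its root is the empty sequence. Each node carries the query that $\mathbf A$ makes next, or the hypothesis that it outputs. A node with query $\chi$ has one outgoing edge, labeled $(\chi,a)$, for each answer $a$.

By a *subtree* we always mean a connected part of the full tree that contains the root. We write $\mathrm Q(\mathcal T)$ and $\mathrm H(\mathcal T)$ for the sets of queries and hypotheses carried by the nodes of a subtree $\mathcal T$. Given a reliability parameter $0<\delta<1$, we define

$$\alpha(\mathcal T)=\sqrt{\frac1{2m}\ln\frac{4|\mathrm Q(\mathcal T)|}{\delta}},\qquad \epsilon(\mathcal T)=\sqrt{\frac1{2m}\ln\frac{2|\mathrm H(\mathcal T)|}{\delta}}, \tag{1}$$

where the second quantity is used only when $\mathrm H(\mathcal T)$ is not empty. Neither quantity decreases when $\mathcal T$ is enlarged.

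Finally, let $\widehat{\mathcal T}(S,\rho)$ be the subtree that is reachable from the root along edges $(\chi,a)$ with $|a-\hat P_\chi|\le\rho$. It can be calculated from the sample, and it contains the run on $S$.¹ Figure 1 gives Freund's algorithm in this notation.

> **Input:** a learner $\mathbf A$, a training set $S$, a number $N_0\ge|\mathcal Q|$ and a reliability parameter $\delta$.
>
> 1. Run $\mathbf A$ on $S$ to obtain $h^*$.
> 2. Set $\alpha_1=\sqrt{\frac1{2m}\ln\frac{4N_0}{\delta}}$.
> 3. For $i=1,2,\ldots$ set $\mathcal T_i=\widehat{\mathcal T}(S,2\alpha_i)$ and $\alpha_{i+1}=\alpha(\mathcal T_i)$. Stop when $\alpha_{i+1}=\alpha_i$.
> 4. Output $h^*$ and the bound $\widehat{\mathrm{err}}(h^*)+\epsilon(\mathcal T_i)$.
>
> Figure 1: the algorithm **SB-ESQ** of [1].

The loop stops because $\alpha_2\le\alpha_1$ and the map from $\alpha_i$ to $\alpha_{i+1}$ is non-decreasing and takes finitely many values. Our proof does not use this fact.

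**Definition 1** *A self bounding algorithm is* sound *if, for all $\mathcal D$, $m$ and $\delta$, the probability over $S$ that it outputs a bound smaller than $\mathrm{err}(h^*)$ is at most $\delta$.*

**Theorem 2 (Freund)** *The algorithm* **SB-ESQ** *is sound. Moreover, with probability at least $1-\delta$,*

$$\mathrm{err}(h^*)\le\widehat{\mathrm{err}}(h^*)+\epsilon(\mathcal T_i)\quad\text{for all } i .$$

The only outside result that we use is Hoeffding's bound [3]: the average of $m$ independent $[0,1]$-valued random variables exceeds its expectation by more than $t>0$ with probability at most $e^{-2mt^2}$, and the same holds for deviations below the expectation.

**Proof:** Call a subtree $\mathcal T$ *accurate* if each of its edges $(\chi,a)$ satisfies $|a-P_\chi|\le\alpha(\mathcal T)$. The root alone is accurate. Let $\mathcal U$ be the union of all accurate subtrees. Each edge of $\mathcal U$ belongs to an accurate $\mathcal T\subseteq\mathcal U$, and $\alpha(\mathcal T)\le\alpha(\mathcal U)$, so $\mathcal U$ is accurate.

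Consider the inequalities

$$|\hat P_\chi-P_\chi|\le\alpha(\mathcal U)\qquad\text{for } \chi\in\mathrm Q(\mathcal U), \tag{2}$$

$$\mathrm{err}(h)\le\widehat{\mathrm{err}}(h)+\epsilon(\mathcal U)\qquad\text{for } h\in\mathrm H(\mathcal U). \tag{3}$$

As $\mathcal U$ does not depend on $S$, Hoeffding's bound shows that each inequality in (2) fails with probability at most $\delta/(2|\mathrm Q(\mathcal U)|)$, and each one in (3) with probability at most $\delta/(2|\mathrm H(\mathcal U)|)$. Thus all of them hold with probability at least $1-\delta$. Fix a sample $S$ for which they do.

*The run on $S$ stays in $\mathcal U$.* From a node of $\mathcal U$ with query $\chi$, the run follows the edge $(\chi,\hat P_\chi)$. Adding this edge to $\mathcal U$ cannot lower $\alpha$, so by (2) it gives an accurate subtree. The edge is therefore already in $\mathcal U$. As the run starts at the root, $h^*\in\mathrm H(\mathcal U)$.

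*Every $\mathcal T_i$ contains $\mathcal U$.* By (2) and the accuracy of $\mathcal U$, each edge $(\chi,a)$ of $\mathcal U$ satisfies $|a-\hat P_\chi|\le2\alpha(\mathcal U)$. Hence

$$\alpha_i\ge\alpha(\mathcal U)\ \Longrightarrow\ \mathcal U\subseteq\mathcal T_i\ \Longrightarrow\ \alpha_{i+1}\ge\alpha(\mathcal U).$$

As $N_0\ge|\mathrm Q(\mathcal U)|$, we have $\alpha_1\ge\alpha(\mathcal U)$, and the claim follows by induction.

We can now apply (3) to $h^*$ and get, for every $i$,

$$\mathrm{err}(h^*)-\widehat{\mathrm{err}}(h^*)\le\epsilon(\mathcal U)\le\epsilon(\mathcal T_i).\qquad\blacksquare$$

¹ In [1], siblings at which $\mathbf A$ is in the same state are merged. This does not change the sets of queries and hypotheses. The perturbed answers in [1] can also be read as ranging over a real interval. For that reading, give the full tree an edge for every $a\in[0,1]$; the proof is unchanged.

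### 2.1 DISCUSSION

Where does the saving come from? The proof in [1] works with a family of trees $\mathcal T(\mathcal D,\eta)$, whose answers are within $\eta$ of the true values, and it rests on four lemmas. Lemma 2 compares these trees with the empirical ones. Lemma 3 shows that the empirical iteration is monotone and converges. Lemma 6 repeats that argument for a second sequence $\eta_{i+1}=\alpha(\mathcal T(\mathcal D,\eta_i))$ in order to solve the equation $\eta_*=\alpha(\mathcal T(\mathcal D,\eta_*))$. Lemma 7 compares $\eta_*$ with the $\alpha_i$.

The equation is needed there because the tolerance is chosen first and the tree is derived from it. The tolerance must then be large enough for the union bound and small enough for the induction. We choose the tree first and *define* its tolerance to be $\alpha(\mathcal U)$, so both requirements hold automatically. This removes the family of trees, the second sequence, and Lemmas 3 and 6. What remains of Lemmas 2 and 7 is the displayed pair of implications. One can check that $\mathcal U$ is the tree at which Freund's second iteration ends, but the proof has no need of this.

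The order of the argument also avoids two steps in [1] that require care. Equations (6) and (8) there apply Hoeffding's bound after conditioning on an event that depends on the sample, and Equation (9) substitutes a sample-dependent value of $\epsilon$. In our proof all probabilities are unconditional and all thresholds are constants. Everything after (2) and (3) is deterministic.

## 3 CONCLUSIONS AND FUTURE DIRECTIONS

The proof uses only two properties of the functions in (1). They do not decrease when the subtree grows, and for a fixed subtree they make (2) and (3) hold with probability at least $1-\delta$. Any other pair of functions with these properties gives the inequality of Theorem 2, provided that $\alpha_1$ is at least the value of $\alpha$ on the full tree. The function $\epsilon$ may even depend on the sample, as long as it is non-decreasing in the subtree for each sample.

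This leaves room for the finer measures of complexity that Freund asks for in [1, Section 4], such as measures that do not charge separately for hypotheses with similar predictions. Which of them can be calculated at reasonable cost is a question that we have not addressed. We have also not treated the separate algorithm for local search given in [1, Section 3].

## References

[1] Yoav Freund. Self bounding learning algorithms. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*, pages 247–258, 1998. Our numbering follows the version of January 17, 2000.

[2] Jelle J. Goeman and Aldo Solari. The sequential rejection principle of familywise error control. *The Annals of Statistics*, 38(6):3782–3810, 2010.

[3] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

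[4] Michael Kearns. Efficient noise-tolerant learning from statistical queries. In *Proceedings of the Twenty-Fifth Annual ACM Symposium on the Theory of Computing*, pages 392–401, 1993.

[5] John Langford and Avrim Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51(2):165–179, 2003.

[6] Alfred Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2):285–309, 1955.
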